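# A Polynomial-Time Approximation Scheme for Low-Dimensional Concepts under Reweighted Gaussians

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider agnostic binary classification when the features follow an unknown reweighting of the standard Gaussian on $\mathbb R^d$. The only assumption is that their $\chi^2$-divergence from the Gaussian is at most $K-1$, which allows truncation to an arbitrary set of mass $1/K$. For all fixed $k$ and $\mu>0$, we give an algorithm that runs in time $\mathrm{poly}(d,K,1/\epsilon)$ and has error at most $(1+\mu)\,\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the error of the best Boolean function of $k$ halfspaces. The same holds for convex sets that depend on $k$ linear projections. The main tool is a decomposition theorem: every such distribution can be efficiently split into $\mathrm{poly}(K)$ pieces, with most of the mass on pieces that look Gaussian in every low-dimensional projection.

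## 1 Introduction

Learning a halfspace from arbitrarily corrupted labels is one of the oldest computational questions in learning theory. Given independent copies of a labeled example $(x,y)\in\mathbb R^d\times\{\pm1\}$, an agnostic learner must return a classifier $h$ whose error is comparable to the best error in a class $\mathcal C$:

$$
\mathrm{err}(h)=\mathbb P\{h(x)\ne y\},\qquad \mathrm{opt}=\inf_{f\in\mathcal C}\mathrm{err}(f).
$$

For halfspaces and Gaussian features, error $\mathrm{opt}+\epsilon$ is achievable in time $d^{\mathrm{poly}(1/\epsilon)}$ [20], and statistical query algorithms need an exponent of this form [8]. The natural goal in polynomial time is therefore an *approximation scheme*: error $(1+\mu)\,\mathrm{opt}+\epsilon$, with an exponent that depends on $\mu$ but not on $\epsilon$. Daniely [4] gave such a scheme for homogeneous halfspaces on the sphere, and Diakonikolas et al. [7] gave a proper one under the Gaussian.

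We ask whether this guarantee survives two changes. The features may have passed through an unknown selection mechanism, and the concept may involve more than one halfspace. *We first show that a distribution with $\chi^2$-divergence at most $K-1$ from the Gaussian can be efficiently split into $\mathrm{poly}(K)$ nearly Gaussian pieces. We then obtain an approximation scheme, running in time $\mathrm{poly}(d,K,1/\epsilon)$ under every such distribution, for Boolean functions of constantly many halfspaces and for convex sets of constant intrinsic dimension.*

For a single halfspace, error $O(\mathrm{opt})+\epsilon$ is known under log-concave and similar marginals [1, 10], including the case of an arbitrary offset [9, 24]. These analyses use lower bounds on the densities of low-dimensional projections, which truncation destroys. With only concentration and anti-concentration, Frei, Cao and Gu [14] obtain error $\tilde O(\sqrt{\mathrm{opt}})$. Huang and Juba [17] obtain a square-root guarantee for the closely related problem of choosing a Gaussian halfspace with the fewest errors inside it. One can also transfer Gaussian polynomial approximations by a change of measure, but regression then takes time $d^{\mathrm{poly}(K/\epsilon)}$. *In our result, $K$ does not affect the approximation factor and enters the running time polynomially.*

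Less is known for several halfspaces, even when the features are exactly Gaussian. For intersections of constantly many halfspaces, Diakonikolas, Kane and Stewart [9] achieve error $\mathrm{opt}^{\Omega(1)}$ in polynomial time. Diakonikolas, Iakovidis, Kane and Zarifis [5] achieve $\tilde O(\mathrm{opt})+\epsilon$ at a cost exponential in $\mathrm{poly}(1/\epsilon)$. The algorithm of [6] for polynomial threshold functions covers parities of halfspaces, with error $O(\mathrm{opt}^{1-c})+\epsilon$. Learners with error $\mathrm{opt}+\epsilon$ [21, 23] have exponents that grow with $1/\epsilon$.

Our methods have several precedents. Improving a density estimate along one non-Gaussian direction at a time is projection pursuit [15, 18], and our individual updates are greedy mixture steps as in Li and Barron [22]. Decompositions paid for by entropy appear in the work of Eldan [12], and repeated refinement until no test succeeds is familiar from multicalibration [16]. To find the directions, we begin with the Hermite tensor subspaces of [7, 11]. As in [11], these have polylogarithmic dimension, so searching them takes quasi-polynomial time. *We reduce the dimension to $O(\log K)$ by a regression whose total signal is bounded by relative entropy.* This step is related to score matching [19] and to non-Gaussian component analysis [3]. The final passage from weak to strong learning is Feldman's boosting argument [13].

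**Organization.** Section 2 defines the model and explains why nearly Gaussian pieces are useful. Section 3 constructs the decomposition and derives a weak learner from it. Section 4 presents the approximation scheme, and Section 5 discusses its limitations. The longer proofs are in the appendices.

## 2 Setup

We identify distributions with their densities and write $\gamma$ for the standard Gaussian in any dimension. For densities $P$ and $Q$, let

$$
\Delta(P\|Q)=\int \frac{P^2}{Q}=1+\chi^2(P\|Q).
$$

Our assumption is that the marginal $P$ of $x$ satisfies $\Delta(P\|\gamma)\le K$ for a given $K\ge2$. This holds when $P$ is $\gamma$ conditioned on any set of mass at least $1/K$, when $P$ is a shift of $\gamma$ by a vector of length at most $\sqrt{\log K}$, and for all mixtures of such distributions. Nothing is assumed about the labels.

For a Borel function $F:\mathbb R^k\to\{\pm1\}$, let $\partial_\tau F$ be the set of points $z$ such that $F$ is not constant on the open ball of radius $\tau$ around $z$. For $k\le d$ and $\Gamma\ge1$, the class $\mathcal C(k,\Gamma)$ consists of the functions $f(x)=F(Ax)$, with $A\in\mathbb R^{k\times d}$, for which

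$$
\gamma\big(\partial_\tau(F\circ T)\big)\le\Gamma\tau\qquad\text{for all }\tau>0\text{ and all affine }T:\mathbb R^k\to\mathbb R^k .
$$

This class is closed under affine changes of $x$. By absorbing a linear map into $F$, we may always take the rows of $A$ to be orthonormal. A slab of width $2\tau$ has Gaussian mass at most $\tau$, so every Boolean function of $k$ halfspaces belongs to $\mathcal C(k,k)$, whatever their offsets and angles.

Running times are in the real-arithmetic model, with elementary functions, spectral decompositions and Gaussian sampling available. Every expectation is estimated from fresh examples by the median of means. Subroutines are stated to succeed *with high probability*, meaning that failure probability $\delta$ costs a factor $\mathrm{polylog}(1/\delta)$. In their proofs we condition on all estimates having the stated accuracy. We write $\mathrm{poly}(t)$ for $t^{O(1)}$ with an absolute constant in the exponent.

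For $R\ge1$ and $0<\beta\le1/2$, call a distribution $P$ *$(R,\beta)$-regular* if

$$
\left|\mathbf E_P\, e^{i\omega\cdot x}-e^{-\|\omega\|^2/2}\right|\le\beta\qquad\text{for all }\|\omega\|\le R .
$$

For a labeled distribution, define

$$
\varphi(\omega)=\mathbf E\left[y\,e^{i\omega\cdot x}\right].
$$

Under a regular marginal, labels that correlate with a concept also correlate with a single sinusoid.

**Theorem 1.** *For $k,\Gamma\ge1$ and $\mu\in(0,1]$, there are $R\ge1$ and $\beta\le\mu/100$, with $R/\beta\le(2k\Gamma/\mu)^{O(k)}$, such that the following holds. If the marginal is $(R,\beta)$-regular and $\mathbf E[yf(x)]\ge\mu/2$ for some $f\in\mathcal C(k,\Gamma)$, then*

$$
\max_{\|\omega\|\le R}|\varphi(\omega)|\ge 40\beta .
$$

*Proof.* See Appendix B. $\square$

Neither $R$ nor $\beta$ depends on $d$ or $K$. Regularity at a fixed resolution will be all that we need.

**Example.** Condition $\gamma$ on the slab $|x_1|\le1/K$. The concept $\mathrm{sign}(x_1)$ then changes on a scale too fine for any fixed frequency to detect, but stretching the first coordinate removes the difficulty. Now take an equal mixture of this distribution and the analogous one for $x_2$. Stretching $x_1$ by a factor $K$ sends most of the second component far from the origin, and conversely. The two components should be separated and given their own coordinates. The next section does this for an arbitrary reweighting, where the thin directions may vary from place to place and from scale to scale.

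## 3 Decomposition bound

We first need to find large Fourier coefficients efficiently.

**Lemma 1.** *Suppose that the marginal satisfies $\Delta(P\|\gamma)\le M$, where $M\ge2$. In time $(dM)^{\mathrm{poly}(R/\beta)}$ one can find, with high probability, a vector $\hat\omega$ with $\|\hat\omega\|\le R$ and*

$$
|\varphi(\hat\omega)|\ge\max_{\|\omega\|\le R}|\varphi(\omega)|-\beta .
$$

*Proof.* See Appendix C. $\square$

The proof finds a subspace of dimension $\mathrm{poly}(R/\beta)\log M$ that contains a near-maximizer, and searches a net of that subspace. The next lemma turns a non-Gaussian direction into a gain in likelihood.

**Lemma 2.** *There are a number $c\ge1/\mathrm{poly}(R/\beta)$ and an explicit list $\mathcal L$ of $\mathrm{poly}(R/\beta)$ functions on $\mathbb R$ with the following properties.*

1. *For each $\ell\in\mathcal L$, the product $\ell\gamma$ is a mixture of two nondegenerate Gaussian densities. Moreover, $\ell\ge1/2$ and $|\log\ell(z)|\le \mathrm{poly}(R/\beta)+z^2$.*
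2. *If a random variable $Z$ satisfies $|\mathbf Ee^{itZ}-e^{-t^2/2}|\ge\beta/2$ for some $|t|\le R$, then $\mathbf E\log\ell(Z)\ge4c$ for some $\ell\in\mathcal L$.*

*Proof.* See Appendix D. $\square$

A mixture $q=\sum_j\pi_jN_j$ of nondegenerate Gaussians divides $P$ into pieces through its posterior probabilities:

$$
r_j=\frac{\pi_jN_j}{q},\qquad p_j=\mathbf E_P\,r_j,\qquad P_j=\frac{r_jP}{p_j}.
$$

Thus $P=\sum_jp_jP_j$, and we can sample from piece $j$ by keeping an example with probability $r_j(x)$. Let $S_j$ be an affine map that sends $N_j$ to $\gamma$. The *standardized piece* $\tilde P_j$ is the law of $S_jx$ for $x\sim P_j$.

**Theorem 2.** *Suppose that $\Delta(P\|\gamma)\le K$. From samples of $P$, in time $(dK)^{\mathrm{poly}(R/\beta)}$, one can compute with high probability a mixture of at most $K^{\mathrm{poly}(R/\beta)}$ Gaussians and a set $J$ of indices with $\sum_{j\in J}p_j\ge1-\beta$, such that every $j\in J$ satisfies*

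$$
\tilde P_j\text{ is }(R,\beta)\text{-regular},\qquad p_j\ge K^{-\mathrm{poly}(R/\beta)},\qquad \Delta(\tilde P_j\|\gamma)\le K^{\mathrm{poly}(R/\beta)} .
$$

*Proof.* Take $c$ from Lemma 2 and set

$$
T=\left\lceil\frac{2\log K}{c\beta}\right\rceil,\qquad p_*=\frac{\beta}{2^{T+2}},\qquad M=\frac{2^TK}{p_*^2}.
$$

Start from $q=\gamma$. Each refinement below replaces some components by two components each, and lowers $q$ pointwise by at most a factor of two. After at most $T$ refinements, there are therefore at most $2^T$ components and $q\ge2^{-T}\gamma$. Any piece with $p_j\ge p_*$ then satisfies

$$
\Delta(\tilde P_j\|\gamma)=\Delta(P_j\|N_j)=\frac{\pi_j}{p_j^2}\int r_j\frac{P^2}{q}\le M. \tag{1}
$$

A round has three steps.

*Select the pieces.* Estimate each $p_j$ to within $p_*/2$, and examine the pieces whose estimate is at least $3p_*/2$. Every examined piece has $p_j\ge p_*$. The others have total mass at most $2p_*2^T=\beta/2$.

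*Test each examined piece.* Form a labeled distribution by drawing, with equal probabilities, from $\tilde P_j$ with label $+1$ or from $\gamma$ with label $-1$. By (1) and convexity, its marginal has $\Delta\le M$. Its Fourier coefficients satisfy

$$
2\varphi(\omega)=\mathbf E_{\tilde P_j}e^{i\omega\cdot x}-e^{-\|\omega\|^2/2}.
$$

Apply Lemma 1 with accuracy $\beta/4$, and write the output as $\hat\omega=tu_j$ with $\|u_j\|=1$. For every $\ell\in\mathcal L$, estimate the gain $\mathbf E_{\tilde P_j}\log\ell(u_j\cdot x)$ to within $c$. The variances are polynomially bounded, by (1) and the first part of Lemma 2.

If some estimate is at least $3c$, mark the piece and call that function $\ell_j$. Its true gain is at least $2c$. Otherwise every true gain is less than $4c$, so Lemma 2 gives $2|\varphi(\hat\omega)|<\beta/2$. By the choice of $\hat\omega$, the piece is then $(R,\beta)$-regular.

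*Stop or refine.* Estimate the total mass of the marked pieces to within $\beta/8$. If the estimate is at most $3\beta/8$, return the current mixture, with $J$ the set of examined, unmarked pieces. The marked mass is at most $\beta/2$, so all the conclusions hold.

Otherwise the marked mass is at least $\beta/4$. Put $m_j(x)=\ell_j(u_j\cdot S_jx)$ for marked pieces and $m_j=1$ for all others, and replace $q$ by

$$
q'=\sum_j\pi_jN_jm_j .
$$

Each marked component becomes a mixture of two Gaussians, and $q'\ge q/2$. Since $q'/q=\sum_jr_jm_j$, concavity of the logarithm gives

$$
\mathrm{KL}(P\|q)-\mathrm{KL}(P\|q')=\mathbf E_P\log\sum_jr_jm_j\ \ge\ \sum_jp_j\,\mathbf E_{P_j}\log m_j\ \ge\ \frac{c\beta}{2}.
$$

Relative entropy is nonnegative and is initially at most $\log K$, so there are at most $T$ refinements. Finally, $2^T$, $1/p_*$ and $M$ are all at most $K^{\mathrm{poly}(R/\beta)}$, which gives the running time. $\square$

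All irregular pieces are split in the same round. The number of components at most doubles while the relative entropy falls by a constant, and this is why the final number is polynomial in $K$.

**Corollary 1.** *Suppose that $\Delta(P\|\gamma)\le K$. For some $E\le(2k\Gamma/\mu)^{O(k)}$, there is an algorithm that runs in time $(dK)^E$ and returns a function $g:\mathbb R^d\to[-1,1]$, computable within the same time, with the following guarantee. If $\mathbf E[yf(x)]\ge\mu$ for some $f\in\mathcal C(k,\Gamma)$, then with high probability $\mathbf E[yg(x)]\ge K^{-E}$.*

*Proof.* Apply Theorem 2 with the parameters $R,\beta$ of Theorem 1. Let $\mathbf E_j$ denote expectation over the labeled piece $j$. The pieces outside $J$ have mass at most $\beta$, so $\sum_{j\in J}p_j\mathbf E_j[yf]\ge\mu-\beta$. Hence $\mathbf E_j[yf]\ge\mu/2$ for some $j\in J$.

Run Lemma 1 on each standardized labeled piece in $J$, obtaining vectors $\hat\omega_j$. Since $f\circ S_j^{-1}\in\mathcal C(k,\Gamma)$, Theorem 1 shows that $|\mathbf E_j[y e^{i\hat\omega_j\cdot S_jx}]|\ge39\beta$ for the piece just identified. One of the functions

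$$
\pm r_j(x)\cos(\hat\omega_j\cdot S_jx),\qquad \pm r_j(x)\sin(\hat\omega_j\cdot S_jx),\qquad j\in J,
$$

therefore has correlation at least $19\beta p_*$ with $y$. Estimate all these correlations to within $\beta p_*$ and return the function with the largest estimate. $\square$

## 4 Agnostic error bound

Our assumption on the marginal is stable under reweighting. Keeping examples by any rule that accepts an $\epsilon$ fraction of them multiplies $\Delta$ by at most $1/\epsilon^2$. A boosting algorithm can therefore call Corollary 1 with $\mu$ fixed, and $\epsilon$ enters only through the base of the running time. This gives our main result.

**Theorem 3.** *Let $\mu\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$. There is an algorithm that, given examples from any distribution on $\mathbb R^d\times\{\pm1\}$ whose marginal satisfies $\Delta(P\|\gamma)\le K$, returns a classifier $h$ such that, with probability at least $1-\delta$,*

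$$
\mathrm{err}(h)\le(1+\mu)\inf_{f\in\mathcal C(k,\Gamma)}\mathrm{err}(f)+\epsilon .
$$

*Its sample size, its running time and the time to evaluate $h$ are at most*

$$
(dK/\epsilon)^{E}\log(1/\delta),\qquad E=(2k\Gamma/\mu)^{O(k)} .
$$

*Proof.* See Appendix E. $\square$

For a single halfspace, the exponent is $\mathrm{poly}(1/\mu)$. Taking $\epsilon=\mu$ gives error at most $\mathrm{opt}+2\mu$, so by [8] statistical query algorithms need an exponent polynomial in $1/\mu$ even without any reweighting.

Because reweighting may depend on the label, the two kinds of error can also be controlled separately. Write $\mathrm{FP}(h)=\mathbb P\{h(x)=1,\ y=-1\}$ and $\mathrm{FN}(h)=\mathbb P\{h(x)=-1,\ y=1\}$.

**Corollary 2.** *Suppose we are given $a,b\in[0,1]$ such that some $f\in\mathcal C(k,\Gamma)$ has $\mathrm{FP}(f)\le a$ and $\mathrm{FN}(f)\le b$. Within a time bound of the form in Theorem 3, one can find a randomized classifier $h$ such that, with probability at least $1-\delta$,*

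$$
\mathrm{FP}(h)\le(1+\mu)a+\epsilon,\qquad \mathrm{FN}(h)\le(1+\mu)b+\epsilon .
$$

*Proof.* Let $n=\lceil6/\epsilon\rceil$. For each $t\in\{1/n,\dots,1-1/n\}$, keep negative examples with probability $t$ and positive examples with probability $1-t$. The resulting marginal has $\Delta\le n^2K$. Theorem 3, with additive error $1/n$, returns a classifier for which

$$
t\,[\mathrm{FP}(h)-(1+\mu)a]+(1-t)\,[\mathrm{FN}(h)-(1+\mu)b]\le1/n .
$$

The left side is $3$-Lipschitz in $t$. Thus for every $t\in[0,1]$, one of the returned classifiers makes it at most $4/n$. By the minimax theorem, some mixture of these classifiers makes both brackets at most $4/n$. Estimate their error rates to within $1/n$ and solve the resulting linear program. The solution makes both brackets at most $6/n$. $\square$

Curved decision boundaries are covered by the following classical bound.

**Proposition 1 (Ball [2]).** *Every convex subset of $\mathbb R^k$ has Gaussian surface area at most $4k^{1/4}$.*

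Integrating over inner and outer parallel sets shows that the $\tau$-neighborhood of the boundary of a convex set has mass at most $8k^{1/4}\tau$. Affine preimages of convex sets are convex. Hence every Boolean function of $m$ convex sets in a common $k$-dimensional projection lies in $\mathcal C(k,8mk^{1/4})$. In particular, Theorem 3 applies to intersections of arbitrarily many halfspaces whose normals span $k$ dimensions.

For this class, a polynomial dependence on $K$ is necessary even when $d=k=2$ and $\mathrm{opt}=0$. Inscribe a regular $n$-gon in the unit disc, and condition $\gamma$ on the $n$ circular segments outside it. This gives $\Delta=\Theta(n^2)$. The polygon together with any subset of the segments is convex. If that subset is uniformly random, a learner with at most $n/2$ examples has expected error at least $1/4$. So $\Omega(\sqrt K)$ examples are required.

## 5 Conclusion

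We have shown that a reweighted Gaussian can be split efficiently into polynomially many pieces, with most of the mass on pieces that are nearly Gaussian in every low-dimensional projection. On such a piece, a sinusoid serves as a weak hypothesis. Boosting then gives error $(1+\mu)\,\mathrm{opt}+\epsilon$ in time polynomial in the dimension, the inverse accuracy and the $\chi^2$-divergence.

The result has three limitations. The learner is improper, the reference Gaussian must be known, and the exponent grows exponentially with the intrinsic dimension $k$. We do not know whether that exponent can be made polynomial in $k$.

## A. Useful inequalities

**Change of measure.** The inequalities of Jensen and Cauchy–Schwarz give

$$
\mathrm{KL}(P\|\gamma)\le\log\Delta(P\|\gamma),\qquad \mathbf E_P|h|\le\sqrt{\Delta(P\|\gamma)\,\mathbf E_\gamma h^2}.
$$

Neither $\mathrm{KL}$ nor $\Delta$ increases when the same randomized map is applied to both arguments.

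**Moments of polynomials.** Gaussian hypercontractivity states that $\|p\|_{L^s(\gamma)}\le(s-1)^{j/2}\|p\|_{L^2(\gamma)}$ for $s\ge2$ and every polynomial $p$ of degree at most $j$. Suppose that $\Delta(P\|\gamma)\le e^L$. Changing measure in the moment of order $t+L$ gives, for every $t\ge1$,

$$
\|p\|_{L^t(P)}\le 2\,(2t+2L)^{j/2}\,\|p\|_{L^2(\gamma)} . \tag{2}
$$

**Entropy and the first two moments.** Let $\Sigma=\mathbf E_P\,xx^\top$, and let $(\cdot)_+$ denote the positive part of a symmetric matrix. Then

$$
\|\mathbf E_Px\|^2\le2\,\mathrm{KL}(P\|\gamma),\qquad \mathrm{tr}\,(\Sigma-2I)_+\le4\,\mathrm{KL}(P\|\gamma). \tag{3}
$$

Indeed, $\mathrm{KL}(P\|\gamma)\ge\mathbf E_P\log(N/\gamma)$ for every Gaussian $N$. Taking $N=\mathcal N(\mathbf E_Px,I)$ gives the first bound. Taking $N=\mathcal N(0,\Sigma)$ gives $\sum_i(\lambda_i-1-\log\lambda_i)\le2\,\mathrm{KL}(P\|\gamma)$ for the eigenvalues of $\Sigma$. The second bound follows because $(\lambda-2)_+\le2(\lambda-1-\log\lambda)$.

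## B. Proof of Theorem 1

Write $f(x)=F(Ax)$, where $A$ has orthonormal rows. Set

$$
\alpha=\mu/100,\qquad \tau=\alpha/\Gamma,\qquad \rho=\sqrt{k/\alpha}.
$$

Let $D(z)$ be the distance from $z$ to the boundary of $\{F=1\}$, taken to be infinite if $F$ is constant. Define

$$
G(z)=F(z)\,\min\{1,D(z)/\tau\}\,\min\{1,(\rho+1-\|z\|)_+\}.
$$

Signed distance is $1$-Lipschitz, so $G$ and $|G|$ are $(2/\tau)$-Lipschitz. Both vanish outside the ball of radius $\rho+1$. Moreover,

$$
|F-G|=1-|G|,\qquad \mathbf E_\gamma(1-|G|)\le\Gamma\tau+k/\rho^2=2\alpha. \tag{4}
$$

Let $\kappa$ be the probability density on $\mathbb R^k$ proportional to

$$
\prod_{i=1}^k\left(\frac{\sin\big(Rz_i/(4\sqrt k)\big)}{z_i}\right)^4 .
$$

Its Fourier transform is supported in $[-R/\sqrt k,R/\sqrt k]^k$, and hence in the ball of radius $R$. Each coordinate has second moment $O(k/R^2)$, so $\int\|z\|\kappa(z)\,dz=O(k/R)$. We can therefore choose $R=O(k/(\alpha\tau))$ so that $G_1=G*\kappa$ and $G_2=|G|*\kappa$ are uniformly within $\alpha$ of $G$ and $|G|$, respectively.

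Since $\int|G|\le(2\rho+2)^k$, Fourier inversion gives, for $l=1,2$,

$$
G_l(z)=\int_{\|\xi\|\le R}c_l(\xi)e^{i\xi\cdot z}\,d\xi,\qquad \int|c_l|\le B:=\big(2R(2\rho+2)\big)^k .
$$

Set $\beta=\alpha/B$. Then $R/\beta\le(2k\Gamma/\mu)^{O(k)}$. Because $\|A^\top\xi\|=\|\xi\|$, regularity implies

$$
|\mathbf E_PG_2(Ax)-\mathbf E_\gamma G_2|\le B\beta=\alpha .
$$

Together with (4), this yields $\mathbf E_P(1-|G(Ax)|)\le5\alpha$. Consequently,

$$
50\alpha\le\mathbf E[yF(Ax)]\le\mathbf E[yG_1(Ax)]+6\alpha\le B\max_{\|\omega\|\le R}|\varphi(\omega)|+6\alpha .
$$

The maximum is therefore at least $44\beta$. $\square$

## C. Proof of Lemma 1

Throughout this appendix, $\mathrm{poly}$ means $\mathrm{poly}(R/\beta)$. Set

$$
L=\log(2M),\qquad \eta=\frac{\beta}{60R^2},\qquad s=\frac1{2R},\qquad \rho=\sqrt{1-s^2}.
$$

For each example, draw an independent $g\sim\gamma$ and rotate the pair $(x,g)$:

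$$
a=\rho x+sg,\qquad b=\rho g-sx .
$$

The rotation preserves $\gamma\otimes\gamma$. Thus the law of $a$ has $\Delta\le M$ with respect to $\gamma$, and (2) applies to it. Also, the law of $(a,b,y)$ has relative entropy at most $\log M+\log2=L$ with respect to $\gamma\otimes\gamma\otimes\mathrm{unif}\{\pm1\}$. By the chain rule, the conditional law of $b$ given $(a,y)$ has average relative entropy at most $L$ with respect to $\gamma$. By (3), the vector $\bar b=\mathbf E[b\mid a,y]$ satisfies

$$
\mathbf E\|\bar b\|^2\le2L. \tag{5}
$$

**Step 1: isolating directions with large moments.** Let $m\le\mathrm{poly}$ be an integer to be chosen in Step 2. Let $h_j$ be the orthonormal Hermite polynomials, and let $H_j$ be the symmetric Hermite tensors, so that $\langle H_j(a),u^{\otimes j}\rangle=h_j(u\cdot a)$ for unit vectors $u$. If $U$ is a symmetric tensor of Frobenius norm one, then $\langle U,H_j\rangle$ has $L^2(\gamma)$ norm one. By (2), the tensor $T_j=\mathbf EH_j(a)$ satisfies

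$$
\|T_j\|_F\le2(4L)^{j/2}.
$$

For $1\le j\le4m$, estimate $T_j$ to Frobenius error at most $1$, and flatten the estimate into a $d\times d^{j-1}$ matrix. Let $W$ be the span of all left singular vectors of these matrices with singular value greater than $1$. Then

$$
\dim W\le36m\,(4L)^{4m}.
$$

Every unit vector $u\perp W$ has $|\mathbf Eh_j(u\cdot a)|\le2$ for all $j\le4m$. The squared Hermite coefficients of $z^{4m}$ sum to $\mathbf E_\gamma z^{8m}\le(8m)^{4m}$. By Cauchy–Schwarz,

$$
\mathbf E(u\cdot a)^{4m}\le2\sqrt{4m+1}\,(8m)^{2m}\le(5\sqrt m)^{4m}. \tag{6}
$$

**Step 2: features that approximate every sinusoid.** Let $e_m(t)=\sum_{j<m}(it)^j/j!$, so that $|e^{it}-e_m(t)|\le(e|t|/m)^m$ for real $t$. Given $\|\xi\|\le2R$, write $\xi=\xi'+\xi''$ with $\xi'\in W$ and $\xi''\perp W$. By (6) and (2), respectively,

$$
\begin{aligned}
\big\|e^{i\xi''\cdot a}-e_m(\xi''\cdot a)\big\|_{L^4}&\le\left(\frac{10eR}{\sqrt m}\right)^m,\\
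\big\|e^{i\xi'\cdot a}-e_n(\xi'\cdot a)\big\|_{L^4}&\le\left(\frac{4eR\sqrt{8n+2L}}{n}\right)^n .
\end{aligned}
$$

Both are at most $\eta/3$ for suitable

$$
m=O\big(R^2+\log(1/\eta)\big),\qquad n=O\big(R^2+R\sqrt L+\log(1/\eta)\big).
$$

By Cauchy–Schwarz, the product of the two Taylor polynomials then approximates $e^{i\xi\cdot a}$ in $L^2$ to within $2\eta/3+\eta^2/9\le\eta$.

Let $a_W$ denote the coordinates of the projection of $a$ in an orthonormal basis of $W$. Let $\Phi(a)$ be the vector of all entries of the tensors $a_W^{\otimes l}\otimes a^{\otimes j}$ with $0\le l<n$ and $0\le j<m$. We have shown that each $\|\xi\|\le2R$ has a complex coefficient vector $c_\xi$ with

$$
\big\|e^{i\xi\cdot a}-c_\xi^\top\Phi(a)\big\|_{L^2}\le\eta,\qquad \|c_\xi\|\le e^{\|\xi'\|+\|\xi''\|}\le e^{4R}. \tag{7}
$$

The number of features is at most $mn(1+\dim W)^nd^m$. This is at most $(dM)^{\mathrm{poly}}$, because

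$$
n\log(1+\dim W)\le\mathrm{poly}\cdot\sqrt L\log(4L)\le\mathrm{poly}\cdot L .
$$

Each feature is a product of at most $m+n$ unit linear forms. By Hölder's inequality and (2), its fourth moment is at most $\big(2\sqrt{8(m+n)+2L}\big)^{4(m+n)}\le M^{\mathrm{poly}}$.

**Step 3: a subspace of logarithmic dimension.** Regress $b$ on $y\Phi(a)$ by forming

$$
B=\mathbf E[y\,\Phi(a)b^\top],\qquad G=\mathbf E[\Phi(a)\Phi(a)^\top]+e^{-8R}I,\qquad A=B^\top G^{-1}B .
$$

For real vectors $c$ and $v$, we have $c^\top Bv=\mathbf E[y\,(c^\top\Phi(a))(v\cdot\bar b)]$. Hence

$$
v^\top Av=\sup_{c\ne0}\frac{(c^\top Bv)^2}{c^\top Gc}\le\mathbf E(v\cdot\bar b)^2,
$$

and (5) gives $\mathrm{tr}\,A\le2L$. On the other hand, (7) implies $c_\xi^*Gc_\xi\le(1+\eta)^2+1\le4$. By Cauchy–Schwarz, for all $\|\xi\|\le2R$,

$$
\big|\mathbf E[y\,(v\cdot b)e^{i\xi\cdot a}]\big|\le2\sqrt{v^\top Av}+\eta\,\|v\cdot b\|_{L^2}. \tag{8}
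$$

Let $\Sigma=\mathbf E\,xx^\top$ and define

$$
Z=A/\eta^2+(\Sigma-2I)_+ .
$$

This matrix is positive semidefinite, and $\mathrm{tr}\,Z\le6L/\eta^2$ by (3).

We can compute symmetric estimates $\hat Z$ and $\hat\Sigma$, each with operator norm error at most $1$, in time $(dM)^{\mathrm{poly}}$. Indeed, the entries of $B$, $G$ and $\Sigma$ are expectations of variables with second moments at most $M^{\mathrm{poly}}$. Inversion is stable because $G\succeq e^{-8R}I$, and taking the positive part is $1$-Lipschitz in Frobenius norm. Entrywise accuracy $(dM)^{-\mathrm{poly}}$ therefore suffices.

Let $V$ be the span of the eigenvectors of $\hat Z$ with eigenvalue greater than $2$. Every unit $v\in V$ has $v^\top Zv\ge1$, so

$$
D:=\dim V\le6L/\eta^2 .
$$

Every unit $v\perp V$ has $v^\top Zv\le3$. For such a vector, $v^\top Av\le3\eta^2$ and $v^\top\Sigma v\le5$, and so $\mathbf E(v\cdot b)^2\le\rho^2+5s^2\le2$. Now (8) becomes

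$$
\big|\mathbf E[y\,(v\cdot b)e^{i\xi\cdot a}]\big|\le5\eta\|v\|\qquad\text{for all }v\perp V,\ \|\xi\|\le2R. \tag{9}
$$

**Step 4: the subspace contains a near-maximizer.** Integrating over $g$ gives the identity

$$
\mathbf E\big[y\,(v\cdot b)e^{i\omega\cdot a/\rho}\big]=is\,e^{-s^2\|\omega\|^2/(2\rho^2)}\,\big(v\cdot\nabla\varphi(\omega)+(v\cdot\omega)\varphi(\omega)\big).
$$

For $\|\omega\|\le R$, we have $\|\omega/\rho\|\le2R$, and the prefactor has modulus at least $se^{-1/6}\ge1/(3R)$. By (9),

$$
\big|v\cdot\nabla\varphi(\omega)+(v\cdot\omega)\varphi(\omega)\big|\le15R\eta\|v\|\qquad\text{for all }v\perp V,\ \|\omega\|\le R. \tag{10}
$$

Fix $\|\omega\|\le R$ and write $\omega=u+v$ with $u\in V$ and $v\perp V$. Define

$$
\psi(t)=e^{(t^2-1)\|v\|^2/2}\varphi(u+tv),\qquad 0\le t\le1 .
$$

Since $v\cdot(u+tv)=t\|v\|^2$, inequality (10) gives $|\psi'(t)|\le15R^2\eta=\beta/4$. Therefore

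$$
|\varphi(\omega)|=|\psi(1)|\le|\psi(0)|+\beta/4\le|\varphi(u)|+\beta/4. \tag{11}
$$

**Step 5: searching the subspace.** If $D=0$, return $\hat\omega=0$. Otherwise let $Q$ be the quadratic form $\hat\Sigma+2I$ restricted to $V$. On $V$ we have $Q\succeq\Sigma+I$, and $\mathrm{tr}\,Q\le5D+4L$ by (3). In particular, $\det Q\le e^{5D+4L}$.

Work in an orthonormal eigenbasis of $Q$, with eigenvalues $q_i\ge1$, and take the grid whose spacing in coordinate $i$ is $\beta/(4\sqrt{Dq_i})$. Rounding the coordinates of $u\in V$ toward zero gives a grid point $u'$ with $\|u'\|\le\|u\|$ and

$$
|\varphi(u)-\varphi(u')|\le\sqrt{(u-u')^\top\Sigma(u-u')}\le\beta/4. \tag{12}
$$

The grid cells have diameter at most $1$, and the unit ball of $V$ has volume at most $(5/\sqrt D)^D$. Comparing volumes, the number of grid points of norm at most $R$ is at most

$$
\left(\frac{20(R+1)}{\beta}\right)^D\sqrt{\det Q}\le M^{\mathrm{poly}} .
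$$

Enumerate them coordinate by coordinate, estimate $\varphi$ at each to within $\beta/4$, and return the point with the largest estimated modulus. Estimation loses at most $\beta/2$. With (11) and (12), the total loss is at most $\beta$. $\square$

## D. Proof of Lemma 2

Set

$$
\alpha=\frac{\beta}{40},\qquad \rho=2\sqrt{\log\frac{\sqrt2\,e^3}{\alpha}},\qquad s=\frac{\alpha}{R\rho},\qquad H=\frac{e^{2\rho^2}}{s},\qquad c=\frac{\alpha^2}{H^2}.
$$

Then $H$ and $1/c$ are at most $\mathrm{poly}(R/\beta)$. For $b\in\mathbb R$, the density of $\mathcal N(\sqrt{1-s^2}\,b,\,s^2)$ divided by $\gamma$ is

$$
\kappa_b(z)=\frac1s\exp\left(\frac{b^2}{2}-\frac{(b-\sqrt{1-s^2}\,z)^2}{2s^2}\right).
$$

For $|b|\le2\rho$ and all $z$, we have $\kappa_b(z)\le H$ and $|\partial_b\kappa_b(z)|\le H(2\rho+1/s)$.

Let $\lambda=\alpha/H^2$. The list $\mathcal L$ consists of

$$
\ell_\infty(z)=1-\alpha+\alpha\,\frac{e^{z^2/4}}{\sqrt2}
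\qquad\text{and}\qquad
\ell_b(z)=1-\lambda+\lambda\kappa_b(z),
$$

where $b$ ranges over a grid in $[-2\rho,2\rho]$ of spacing at most $\alpha/(H(2\rho+1/s))$. The function $e^{z^2/4}/\sqrt2$ is the density ratio of $\mathcal N(0,2)$ to $\gamma$, so the first property holds. For the second, there are two cases.

*Case 1: $\mathbb P\{|Z|>\rho\}\ge\alpha$.* We have $\log\ell_\infty\ge-2\alpha$ everywhere, and $\log\ell_\infty(z)\ge3$ when $|z|>\rho$. Thus

$$
\mathbf E\log\ell_\infty(Z)\ge3\alpha-2\alpha\ge4c .
$$

*Case 2: $\mathbb P\{|Z|>\rho\}<\alpha$.* Let $Z'=\sqrt{1-s^2}\,Z+sg$, with $g$ an independent standard Gaussian. Then

$$
|\mathbf Ee^{itZ'}-\mathbf Ee^{itZ}|\le2\alpha+R(s^2\rho+s)\le4\alpha .
$$

The characteristic function of $Z'$ at $t$ therefore differs from that of $\gamma$ by at least $16\alpha$. So the total variation distance between the law of $Z'$ and $\gamma$ is at least $8\alpha$.

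The density of $Z'$ is $h(b)\gamma(b)$, where $h(b)=\mathbf E\kappa_b(Z)$. Also, $\mathbb P\{|Z'|>2\rho\}\le\alpha+s^2/\rho^2\le2\alpha$. It follows that

$$
8\alpha\le\int(h-1)_+\,\gamma\le2\alpha+\max_{|b|\le2\rho}(h(b)-1)_+ .
$$

By the derivative bound, some grid point $b$ has $h(b)\ge1+5\alpha$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$
\mathbf E\log\ell_b(Z)\ge5\alpha\lambda-\lambda^2H^2=4c. \qquad\square
$$

## E. Proof of Theorem 3

We follow the boosting argument of [13], including its balancing step, and keep track of the marginals that it produces. Define

$$
w(t)=\min\{1,(1-t)_+\},\qquad \Psi(t)=\int_t^\infty w(v)\,dv .
$$

Then $\Psi\ge0$, $\Psi(0)=1/2$, and $\Psi(t+v)\le\Psi(t)-w(t)v+v^2/2$.

Let $\theta\le1$ be the correlation guaranteed by Corollary 1 with parameters $16K/\epsilon^2$ and $\mu/2$, and set $\eta=\epsilon\theta/16$. The algorithm maintains a function $H$, initially zero. In each round, write

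$$
h=\mathrm{sign}(H),\qquad w=w(yH(x)),\qquad \bar w=\mathbf E\,w,
$$

with $\mathrm{sign}(0)=1$. Every mistake of $h$ has weight one, so

$$
\mathrm{err}(h)\le\bar w,\qquad \mathbf E[wy\cdot(-h(x))]=2\,\mathrm{err}(h)-\bar w. \tag{13}
$$

A round proceeds as follows.

1. Estimate $\bar w$ to within $\epsilon/4$. If the estimate is at most $\epsilon/2$, return $h$.
2. Otherwise $\bar w\ge\epsilon/4$. Keep each example with probability $w$. The resulting marginal is pointwise at most $P/\bar w$, so it has $\Delta\le16K/\epsilon^2$. Run Corollary 1 on these examples to obtain $g$.
3. For each $u\in\{g,-h\}$, estimate $\mathbf E[wy\,u(x)]$ to within $\eta$. If some estimate is at least $2\eta$, replace $H$ by $H+\eta u$ for that $u$. Otherwise return $h$.

Every update has $\mathbf E[wy\,u]\ge\eta$, and so lowers $\mathbf E\Psi(yH)$ by at least $\eta^2/2$. There are therefore at most $1/\eta^2$ updates.

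If the algorithm stops in step 1, then $\mathrm{err}(h)\le\epsilon$ by (13). Suppose that it stops in step 3. Then $\mathbf E[wy\,g]<3\eta<\theta\bar w$, so $g$ has correlation less than $\theta$ under the reweighted distribution. By Corollary 1, no concept has correlation $\mu/2$ or more under that distribution. Since $w\le1$, every $f\in\mathcal C(k,\Gamma)$ satisfies

$$
\bar w-2\,\mathrm{err}(f)\le\mathbf E[wyf(x)]\le\frac{\mu}{2}\,\bar w .
$$

Thus $\bar w/2\le\mathrm{opt}/(1-\mu/2)\le(1+\mu)\,\mathrm{opt}$. The candidate $-h$ was also rejected, so (13) gives

$$
\mathrm{err}(h)\le\frac{\bar w+3\eta}{2}\le(1+\mu)\,\mathrm{opt}+\epsilon .
$$

To evaluate $H$ at a point, carry out its updates in order, with at most one evaluation of a weak hypothesis per update. The number of rounds, the cost of rejection sampling and the cost of each call to Corollary 1 are all at most $(dK/\epsilon)^{E}$ for some $E=(2k\Gamma/\mu)^{O(k)}$. Their product has the same form.

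Give each estimate and each subroutine failure probability a sufficiently small multiple of $\eta^2$, and stop any run that exceeds the time bound. A union bound shows that a run succeeds with probability at least $2/3$. Finally, make $O(\log(1/\delta))$ independent runs with $\epsilon/2$ in place of $\epsilon$, estimate their errors to within $\epsilon/4$, and return the best. Processing the runs one at a time, with a common validation sample, gives an overhead polylogarithmic in $1/\delta$.

To reduce this overhead to the stated $O(\log(1/\delta))$, validate in two stages. First estimate the error of each run independently to within $\epsilon/16$, with failure probability $1/100$. Then choose a run uniformly at random from the half with the smallest estimates, and re-estimate its error to within $\epsilon/16$ on a fresh sample. Give the $j$th such re-estimate failure probability $\delta/(8j^2)$. Accept the run if its two estimates differ by at most $\epsilon/8$, and otherwise choose again.

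By Hoeffding's inequality, with probability at least $1-\delta/2$, more than half of the runs are both successful and accurately estimated, and at most a tenth are inaccurately estimated. On this event, every run in the selected half has first estimate at most $(1+\mu)\,\mathrm{opt}+\epsilon/2+\epsilon/16$. An accepted run with an accurate re-estimate therefore has error at most $(1+\mu)\,\mathrm{opt}+\epsilon$. Each attempt is accepted with probability at least $1/2$, so the expected validation cost is $O(\log(1/\delta))$ times the bound for one run. Stopping after $O(\log(1/\delta))$ attempts adds at most $\delta/4$ to the failure probability. The stated time bound thus holds in expectation, and it holds in the worst case with $\mathrm{polylog}(1/\delta)$ in place of $\log(1/\delta)$. $\square$
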